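# The Price of Missing Entries in Mean Estimation without a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the optimal rate for mean estimation without a variance survives when the samples are only partly observed. The data are $n$ i.i.d. vectors in $\mathbb R^d$ whose one-dimensional projections have central $(1+\alpha)$-th moment at most one, for a known $\alpha\in(0,1)$. Each entry is revealed independently with probability $\rho\ge1/d$. For failure probability $\delta\le1/8$, we prove that every estimator has confidence radius

$$\Omega_\alpha\left(\frac1{\sqrt\rho}\left[\sqrt{\frac dn}+\Big(\frac{d\rho^{\kappa}}n\Big)^{\frac\alpha{1+\alpha}}+\Big(\frac{\log1/\delta}n\Big)^{\frac\alpha{1+\alpha}}\right]\right),$$

with a logarithmic loss at the single value $\alpha=3-2\sqrt2$. Here $\kappa$ is $\frac{1-6\alpha+\alpha^2}{\alpha(3-\alpha)}$ clipped to $[0,1]$. Thus, unlike in the finite-variance case, the data are worth far less than $n\rho$ complete samples when $\rho$ is small. Polynomial-time estimators match the bound up to constants when $\alpha>3-2\sqrt2$ and $n\rho\gtrsim\log(d/\delta)$. For every $\alpha$, they match it up to powers of $\log d$ when $\delta=1/8$ and $n\gtrsim d\rho^{-(1+\alpha)/(2\alpha)}$. In this last regime the optimal exponent of $\rho$ therefore has phase transitions at $\alpha=3-2\sqrt2$ and $\alpha=(9-\sqrt{73})/4$.

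## 1 Introduction

We consider mean estimation when the variance may be infinite and only some entries of each sample are available. The symbol $\odot$ denotes the entrywise product.

**Problem 1.1.** Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with mean $\mu$, and suppose that for a known $\alpha\in(0,1)$,

$$\mathbb E|\langle v,X_i-\mu\rangle|^{1+\alpha}\le1\quad\text{for all unit vectors }v.\tag{MC}$$

Let $\xi_1,\dots,\xi_n\in\{0,1\}^d$ have i.i.d. Bernoulli$(\rho)$ entries, independent of the $X_i$, where $\rho\in[1/d,1]$ is known. From the pairs $(\xi_i,\xi_i\odot X_i)$, compute $\hat\mu$ with the smallest radius $r_\delta$ such that $\mathbb P\{\|\hat\mu-\mu\|>r_\delta\}\le\delta$ under every such distribution.

Throughout, $p=1+\alpha$, and $q=(1+\alpha)/\alpha$ is its conjugate exponent. The positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

For $\rho=1$, Cherapanamjeri, Tripuraneni, Bartlett and Jordan [CTBJ22] showed that the optimal radius has order

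$$\sqrt{\frac dn}+\Big(\frac dn\Big)^{1/q}+\Big(\frac{\log1/\delta}n\Big)^{1/q}.\tag{1}$$

Estimating the coordinates one at a time gives about $\sqrt d\,n^{-1/q}$, so for $n\ge d$ they gain a factor $d^{1/2-1/q}$. Their estimator prunes samples by Euclidean length, which uses all the entries of a sample together.

When the variance exists, little depends on seeing entries together. Up to logarithms, the rate for incomplete data is that of $n\rho$ complete samples [HR21, MVB+24]. This raises two questions. Can the guarantee (1) be strengthened in the same way, with $n\rho$ in place of $n$? If not, what is a partly observed sample worth?

The first answer is no, for every $\alpha<1$. The second involves the exponents

$$\kappa_0=\frac{p+q-8}{4-p}=\frac{1-6\alpha+\alpha^2}{\alpha(3-\alpha)},\qquad \kappa=\min\{1,\max\{0,\kappa_0\}\}.$$

We have $\kappa=0$ for $\alpha\ge\alpha_1:=3-2\sqrt2\approx0.172$, and $\kappa=1$ for $\alpha\le\alpha_2:=(9-\sqrt{73})/4\approx0.114$. We first state what can be achieved.

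**Theorem 1.2.** *There are polynomial-time estimators for Problem 1.1 with the following guarantees.*

*(a) If $\delta\le1/8$ and $n\rho\ge C\log(d/\delta)$, then with probability at least $1-\delta$,*

$$\|\hat\mu-\mu\|\le\frac C{\sqrt\rho}\left[\sqrt{\frac dn}+\Big(\frac dn\Big)^{1/q}+\Big(\frac{\log1/\delta}n\Big)^{1/q}\right].$$

*(b) If $n\ge Cd\rho^{-q/2}$, then with probability at least $7/8$,*

$$\|\hat\mu-\mu\|\le\frac{C\log^3(2d)}{\sqrt\rho}\Big(\frac{d\rho^\kappa}n\Big)^{1/q}.$$

Part (a) is a short reduction to [CTBJ22] by imputation. Part (b) needs a new estimator. It uses pairs of entries revealed in the same sample to find the directions in which truncation causes bias.

Our main result is the lower bound.

**Theorem 1.3.** *Let $n\ge1$, $\delta\le1/8$ and $\alpha\ne\alpha_1$. Every estimator for Problem 1.1 has*

$$r_\delta\ge\frac c{\sqrt\rho}\left[\sqrt{\frac dn}+\Big(\frac{d\rho^\kappa}n\Big)^{1/q}+\Big(\frac{\log1/\delta}n\Big)^{1/q}\right].$$

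*For $\alpha=\alpha_1$, the same holds with the middle term divided by $\log(e/\rho)$.*

Under the sample size conditions of Theorem 1.2, these results have the following consequences.

- For $\alpha>\alpha_1$, the minimax radius is $\rho^{-1/2}$ times (1), up to constants. When $n\ge d$, the effective sample size is $n\rho^{(1+\alpha)/(2\alpha)}$. It is $n\rho^2$ at $\alpha=1/3$ and $n\rho^3$ at $\alpha=1/5$. The same conclusion holds for every $\alpha$ when $\log1/\delta\ge d$.
- For $\delta=1/8$ and every $\alpha$, the effective sample size is $n\rho^{q/2-\kappa}$, up to powers of $\log d$. This exponent always exceeds one, and it is not differentiable at $\alpha_1$ or $\alpha_2$. Below $\alpha_1$, dimension and confidence are charged different powers of $\rho$.

The construction also shows that the gain of [CTBJ22] over the coordinate-wise rate depends entirely on joint observations. If each sample reveals one entry and each coordinate is seen $N$ times, no estimator beats the order $\sqrt d\,N^{-1/q}$ (Theorem 5.4).

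The hard distributions of [CTBJ22] have at most one nonzero entry per sample. For them, missing entries only thin the data, which accounts for a factor $\rho^{-1/q}$. To reach $\rho^{-1/2}$ we need outliers that occupy about $1/\rho$ coordinates at once. Condition (MC) forces such outliers to be nearly centered, so they cannot move the mean by themselves. We instead build a long chain of centered components at geometrically decreasing magnitudes. In each coordinate, the asymmetries of consecutive components cancel. The mean is moved only at the bottom of the chain, and in any single coordinate the only evidence of this is at the top.

Pairs of entries do carry evidence from the middle of the chain. Whether this evidence grows or decays along the chain depends on the sign of $1-6\alpha+\alpha^2$, which explains the threshold $\alpha_1$. When it grows, we cancel as much of it as (MC) allows by matching moments.

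## 2 Related Work

With finite variance, the optimal radius for complete data was found by Lugosi and Mendelson [LM19], and was attained in polynomial time in [Hop20, CFB19]. Without a variance, the one-dimensional rate appears in [DLLO16] and the multivariate rate in [CTBJ22]. Tajdini, Lee, Scarlett and Jamieson [TLSJ26] extend the latter to regression and remove the need to know $\alpha$. Aden-Ali et al. [ACH+26] find phase transitions for $\ell_p$ losses under finite variance. These works assume complete samples.

The closest work on incomplete samples is by Hu and Reingold [HR21] and Ma et al. [MVB+24]. They allow contamination and more general patterns of missing entries, but their mean estimation guarantees assume at least a finite covariance. Part (a) of Theorem 1.2 follows their strategy of imputing around a preliminary estimate and calling an estimator for complete data. We know of no earlier lower bound under (MC) that goes beyond the loss of sample size from $n$ to $n\rho$.

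Several of our tools have a history. Moment matching is a classical route to lower bounds [LNS99], and polynomial methods of this kind govern population recovery from erased coordinates [PSW17]. Recursing on the top half of a spectrum is due to Lai, Rao and Vempala [LRV16]. Correcting the diagonal of a second moment matrix for missing entries follows Lounici [Lou14]. We control that matrix by an empirical Bernstein argument in the style of [WR24], based on [Tro12].

## 3 Algorithm

We use the main upper bound of [CTBJ22] as a subroutine.

**Fact 3.1** ([CTBJ22]). *There is a polynomial-time estimator $\mathsf{Full}$ which, given $n$ complete i.i.d. samples satisfying (MC) and $\delta>2^{-n/16000}$, has error at most $10^8$ times (1) with probability at least $1-\delta$.*

Our procedure has three stages.

1. **Imputation.** Algorithm 1 fills in the missing entries without bias and calls $\mathsf{Full}$. This alone gives Theorem 1.2(a).
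2. **Halving.** Algorithm 2 downweights samples whose revealed part is long. It finds half of the current subspace on which the weighted mean has small bias, and passes the other half to the next round.
3. **Completion.** Once the dimension is below $d\rho$, Algorithm 3 calls $\mathsf{Full}$ on what remains.

**Algorithm 1 (Impute).** Input: $n$ samples and a confidence level $\delta$.

1. Let $m_j$ be the median of the revealed $j$-th entries among the first $\lfloor n/2\rfloor$ samples, or $0$ if there are none.
2. For the other samples, set $Y_i=m+\xi_i\odot(X_i-m)/\rho$.
3. Return $(7/\sqrt\rho)\,\mathsf{Full}(\{\sqrt\rho\,Y_i/7\},\delta/2)$.

The halving step takes $N$ samples and a subspace $U$ of dimension $D\in[d\rho,d]$, with orthogonal projection $P$. Its parameters are

$$L=\lceil2\log_2(2d)\rceil,\qquad\Delta=\frac1{\sqrt\rho}\Big(\frac{d\rho^\kappa}N\Big)^{1/q},\qquad x=\Big(\frac{d\rho}D\Big)^{\frac2{4-p}},\qquad\lambda_j=\frac1{2d}+\frac{P_{jj}}{2D},$$

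$$H=\Big(\frac{\sqrt{x/\rho}}{\Delta}\Big)^{\frac1{p-1}},\qquad\ell=\frac H{\sqrt x},\qquad\zeta=\Delta^2H^p,\qquad\Gamma=\frac{D\ell^2}\rho.$$

Note that $\rho\le x\le1$ and $\sum_j\lambda_j=1$. For a sample $(\xi,\xi\odot X)$, define

$$Z=\frac{\xi\odot X}\rho,\qquad u_j=\frac{\lambda_jX_j^2}{\rho\ell^2},\qquad s=\sum_j\xi_ju_j,\qquad w=e^{-s},\qquad\pi_j=\frac{\rho e^{-u_j}}{1-\rho+\rho e^{-u_j}},$$

$$A=w\,P\Big(ZZ^\top-\operatorname{diag}\big((1-\pi_j)Z_j^2\big)\Big)P.$$

Both $wZ$ and $A$ depend only on the revealed entries. Below, $\|\cdot\|_*$ is the nuclear norm and $C_0$ is the absolute constant of Lemma 4.3.

**Algorithm 2 (Halve).** Input: $N$ samples and a subspace $U$.

1. Set $\tilde A_i=A_i\mathbf 1\{\|A_i\|_*\le2C_0L^2\Gamma\}$ and $\eta=1/(4C_0L^2N\zeta)$.
2. Set $\hat M=\frac1N\sum_i(\tilde A_i+\eta\tilde A_i^2)$, viewed as an operator on $U$.
3. Let $U'$ be the span of the top $\lfloor D/2\rfloor$ eigenvectors of $\hat M$.
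4. Return $U'$ and the projection of $\frac1N\sum_iw_iZ_i$ onto $U\cap U'^\perp$.

**Algorithm 3 (Mean Estimation).** Input: $n$ samples, split into three nearly equal parts.

1. Run Algorithm 1 on the first part with $\delta=1/32$, and move the origin to its output.
2. Set $U=\mathbb R^d$. While $\dim U\ge d\rho$, run Algorithm 2 on $N=\lfloor n/(3L)\rfloor$ fresh samples from the second part, store the vector it returns, and replace $U$ by $U'$.
3. Run steps 2 and 3 of Algorithm 1 on the third part, with $m=0$, $\delta=1/32$, and the $Y_i$ projected onto $U$.
4. Add the result to the stored vectors, restore the origin, and return the sum.

## 4 Proof Overview

This section gives the main steps behind Theorem 1.2. The proofs are in the appendices. Part (a) rests on the fact that imputation inflates weak moments by at most a constant times $\rho^{-1/2}$.

**Lemma 4.1.** *If $X$ satisfies (MC) and $\|m-\mu\|_\infty\le4$, then $Y=m+\xi\odot(X-m)/\rho$ has mean $\mu$, and $\sqrt\rho\,Y/7$ satisfies (MC).*

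### 4.1 Halving Analysis

Part (b) follows from part (a) when $\kappa=0$, so assume $\kappa_0>0$. After the first step of Algorithm 3 we may also assume $\|\mu\|\le1$. Both assumptions are in force in the next three lemmas.

The weights $w$ bias the mean. The key observation is that the bias can be large only in directions where a matrix that we can estimate is large.

**Lemma 4.2.** *The matrix $M=\mathbb EA$ is positive semidefinite, and $\operatorname{tr}M\le CD\zeta$. For every unit vector $v\in U$,*

$$|\langle v,\mu-\mathbb E[wZ]\rangle|\le C\Delta\Big(1+\sqrt{v^\top Mv/\zeta}\Big).$$

The trace bound implies that the bias is $O(\Delta)$ on the bottom half of the spectrum of $M$. To locate a suitable half from data, we need moments of $A$. The leverage scores $P_{jj}$ in the weights make these depend on $D$ rather than $d$.

**Lemma 4.3.** *There is an absolute constant $C_0$ such that $\mathbb E\|wPZ\|^2\le C_0\Gamma\ell^{-p}$ and $\mathbb E\|A\|_*^k\le(C_0k^2\Gamma)^k\ell^{-p}$ for all integers $k\ge1$.*

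We do not need to estimate $M$ in operator norm. An observable matrix that dominates $M$ and has small trace is enough, and $\hat M$ plus a multiple of $P$ is such a matrix.

**Lemma 4.4.** *With probability at least $1-1/(16L)$, the vector returned by Algorithm 2 is within $CL^{3/2}\Delta$ of the projection of $\mu$ onto $U\cap U'^\perp$.*

In the proof, the sample cost of a round in dimension $D$ is proportional to $D(d\rho/D)^{\kappa_0}$. The first round is the most expensive when $\kappa_0<1$, and the last when $\kappa_0>1$. This explains the threshold $\alpha_2$.

## 5 Lower Bound

The hard distributions are compound Poisson, with independent blocks of $B\approx1/\rho$ coordinates. We first construct the intensity measure of one block. Notation in this section is independent of Sections 3 and 4.

Fix an integer $B\ge1$ and a number $G\in\{1,B\}$ of hidden signs. Put $g(j)=j$ if $G=B$, and $g(j)=1$ if $G=1$. For each $\sigma\in\{\pm1\}^G$ we define a finitely supported measure $\nu_\sigma$ on $\mathbb R^B$. Let $\Lambda=\log(eG)$ if $\alpha=\alpha_1$, and $\Lambda=1$ otherwise.

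**Parameters.** Set

$$a=\frac{2(p-1)}{2-p},\qquad b=1-a\Big(3-\frac p2\Big)=\frac{(p-1)(p+q-8)}{2-p},\qquad T=2+\lceil4/a\rceil.$$

Define the real number $k_*\ge0$ by $2^{ak_*}=G^{2/(4-p)}$. Then $b<1$, $b$ has the sign of $\kappa_0$, and $2^{bk_*}=G^{\kappa_0}$. Let $\gamma=\min\{a/2,|b|/6\}$ if $b\ne0$, and $\gamma=\min\{a/2,1\}/(1+k_*)$ if $b=0$. For integers $k\ge0$, put

$$z_k=\min\{k,|k-k_*|\},\qquad x_k=2^{-ak+\gamma z_k},\qquad h_k=G^{\frac2{4-p}}x_k,\qquad N_k=2^kx_k^{p/2-1}.$$

Since $\gamma\le a/2$, we have $x_k\le1$, and

$$x_k\le h_k\le2^{-a(k-k_*)/2}\qquad\text{for }k>k_*.\tag{2}$$

Choose an integer $K\ge1$ with $2^{K(1-p)}B^{1-p/2}\le1$.

Write $\boldsymbol\delta_y$ for the point mass at $y$, and consider the centered two-point law

$$F_k=\tfrac13\boldsymbol\delta_{2^{-k}}+\tfrac23\boldsymbol\delta_{-2^{-k-1}}.$$

For $\theta\in[0,1]$ and $\tau\in\{\pm1\}^G$, let $J_k(\theta,\tau)$ be the following product law on $\mathbb R^B$. Coordinate $j$ is $0$ with probability $1-\theta$, and otherwise is $\tau_{g(j)}$ times a draw from $F_k$.

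**The measure.** We let $\nu_\sigma$ be the sum of the following parts.

- *Chain:* $3\cdot2^kx_k^{-1}J_k(x_k,\sigma)$, for $0\le k<K$.
- *Anchor:* mass $2^K$ at each point $\sigma_{g(j)}2^{-K}e_j$, for $j\in[B]$.
- *Noise:* $N_k$ times the uniform law on $V_k^B$, for $0\le k<K$, where $V_k=\{0,\pm2^{-k},\pm2^{-k-1}\}$.
- *Decoys:* the measure (5) below, for $k_*<k<K$.

To define the decoys, fix $k>k_*$. Abbreviate $x=x_k$, $h=h_k$ and $\beta=x/h=G^{-2/(4-p)}\le G^{-1/2}$. Let $\theta_i=ih/T$ for $i\in[T]$. For each $j\in[T]$, let $(c_{i,j})_{i\in[T]}$ solve

$$\sum_{i=1}^T\theta_i^{\,l}c_{i,j}=-3\cdot2^kx^{l-1}\,\mathbf 1\{l\ge\max(j,2)\},\qquad l=1,\dots,T.\tag{3}$$

After equation $l$ is divided by $h^l$, the matrix of the system is $((i/T)^l)$. It is invertible and depends only on $T$, so $|c_{i,j}|\le C2^kx^{-1}\beta^{\max(j,2)}$.

For $A\subseteq[G]$, write $\tau^A=\prod_{j\in A}\tau_j$. Under uniform $\tau$, the polynomial $\sum_{1\le|A|\le T}c_{i,|A|}\tau^A$ has $L_2$ norm at most

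$$C2^kx^{-1}\sum_{j=1}^T\beta^{\max(j,2)}G^{j/2}\le C2^kx^{-1}\beta^2G.$$

By Lemma A.3, there is a permutation-invariant function $f_i$ on $\{\pm1\}^G$ with the same Fourier coefficients in degrees $0,\dots,T$, and with $\|f_i\|_\infty\le M_k:=C2^kx^{-1}\beta^2G$. All of its coefficients satisfy

$$|\hat f_i(A)|\le C2^{|A|}M_k/G\le C2^{|A|}\,2^kx/h^2.\tag{4}$$

For $|A|\le1$, this follows from the prescribed values. For $2\le|A|\le G-2$, Parseval's identity and symmetry give $\hat f_i(A)^2\le M_k^2/\binom G{|A|}\le4M_k^2/G^2$. For $|A|\ge G-1$, use $G\le2^{|A|}$.

The decoy at level $k$ is the nonnegative measure

$$\sum_{i=1}^T\mathbb E_\tau\Big[\big(M_k+f_i(\sigma\odot\tau)\big)\,J_k(\theta_i,\tau)\Big].\tag{5}$$

We first check the mean and the weak moments.

**Lemma 5.1.** *For all $j\in[B]$ and all unit vectors $v$,*

$$\int y_j\,d\nu_\sigma=\sigma_{g(j)},\qquad\int|\langle v,y\rangle|^p\,d\nu_\sigma\le C\Lambda.$$

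*Proof.* Every part except the anchor is centered, which gives the first claim.

The coordinates of $J_k(\theta,\tau)$ are independent and centered, with variance at most $\theta4^{-k}$. By Jensen's inequality, the $p$-th moment in direction $v$ is at most $\theta^{p/2}2^{-kp}$. Since $a(1-p/2)=p-1$, we have

$$\omega_k:=2^{-kp}N_k=2^{-\gamma(1-p/2)z_k}.$$

At level $k$, the chain contributes at most $3\omega_k$ and the noise at most $\omega_k$. The decoy contributes at most

$$2TM_kh_k^{p/2}2^{-kp}=C\omega_kG\beta^{2-p/2}=C\omega_k.$$

The anchor contributes $2^{K(1-p)}\sum_j|v_j|^p\le1$. Finally, $\sum_k\omega_k\le C/\gamma\le C\Lambda$. ∎

Next we bound what a set $S\subseteq[B]$ of coordinates reveals. Let $\nu_\sigma^S$ be the image of $\nu_\sigma$ under projection to $\mathbb R^S$. With the convention $0/0=0$, define

$$\chi_S(\sigma,\sigma')=\sum_{y\ne0}\frac{\big(\nu_\sigma^S(y)-\nu_{\sigma'}^S(y)\big)^2}{\nu_{\sigma'}^S(y)}.$$

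**Lemma 5.2.** *For all $S,\sigma,\sigma'$, we have $\chi_S(\sigma,\sigma')\le C^{|S|}\Lambda\,G^{\max(\kappa_0,0)}$.*

*Proof.* We may assume $S\ne\emptyset$. Split $F_k=F_k^{\rm e}+F_k^{\rm o}$ into its even and odd parts under $y\mapsto-y$. Coordinate $j$ of $J_k(\theta,\tau)$ has law $\boldsymbol\delta_0+\theta(F_k^{\rm e}-\boldsymbol\delta_0)+\theta\tau_{g(j)}F_k^{\rm o}$. Expanding the product over $S$ gives

$$J_k(\theta,\tau)^S=\sum_{I'\subseteq I\subseteq S}\theta^{|I|}\,\tau^{A(I')}\,Q_{k,I,I'}.$$

Here $A(I')$ is the set of values that $g$ takes an odd number of times on $I'$. The signed measure $Q_{k,I,I'}$ is the product of $F_k^{\rm o}$ on $I'$, of $F_k^{\rm e}-\boldsymbol\delta_0$ on $I\setminus I'$, and of $\boldsymbol\delta_0$ on $S\setminus I$. It is supported on $V_k^S$ and has total variation norm at most $2^{|S|}$. There are $3^{|S|}$ terms.

Write $A=A(I')$. Terms with $A=\emptyset$ contribute the same measure for every $\sigma$. If $A\ne\emptyset$, the chain and the decoy together give $Q_{k,I,I'}$ the coefficient

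$$\sigma^A\Big(3\cdot2^kx_k^{|I|-1}+\mathbf 1\{k>k_*\}\sum_{i=1}^T\theta_i^{|I|}\hat f_i(A)\Big).\tag{6}$$

*Terms with $|I|=1$.* Here $I=I'=\{j\}$, and the decoy sum vanishes by (3). Let $O_y=(\boldsymbol\delta_y-\boldsymbol\delta_{-y})/2$. The contributions along axis $j$ are $\sigma_{g(j)}$ times the telescoping sum

$$\sum_{k<K}3\cdot2^kF_k^{\rm o}=\sum_{k<K}\big(2^kO_{2^{-k}}-2^{k+1}O_{2^{-k-1}}\big)=O_1-2^KO_{2^{-K}}.$$

The part of the anchor that depends on $\sigma$ is $\sigma_{g(j)}2^KO_{2^{-K}}$, which cancels the last term. Only $\sigma_{g(j)}O_1$ remains on each axis, and it is supported on $V_0^S$.

*Terms with $|I|\ge2$.* If $k\le k_*$, then (6) is at most $3\cdot2^kx_k$ in absolute value. If $k>k_*$ and $|I|\le T$, it vanishes by (3), because $|A|\le|I|$. If $k>k_*$ and $|I|>T$, then (2) and (4) bound it by $C^{|S|}2^kx_kh_k^{T-1}$.

Combining the two cases, and recalling that $x_0=1$, we obtain $\nu_\sigma^S-\nu_{\sigma'}^S=\sum_{k<K}R_k$. Each $R_k$ is supported on $V_k^S$ and has total variation norm at most $C^{|S|}\epsilon_k$, where

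$$\epsilon_k=\begin{cases}2^kx_k,&k\le k_*,\\2^kx_kh_k^{T-1},&k>k_*.\end{cases}$$

A nonzero point lies in at most two of the sets $V_k^S$. The noise gives each point of $V_k^S$ mass at least $5^{-|S|}N_k$. Therefore, using (2) and $a(T-1)\ge4$,

$$\chi_S\le C^{|S|}\sum_k\frac{\epsilon_k^2}{N_k}\le C^{|S|}\sum_{k\ge0}2^{\,bk+3\gamma z_k-4(k-k_*)_+}.$$

If $b<0$, the $k$-th term is at most $2^{bk/2}$, and the sum is at most $C$. If $b>0$, the $k$-th term is at most $2^{bk_*}2^{-b|k-k_*|/2}$, and the sum is at most $CG^{\kappa_0}$. If $b=0$, the terms with $k\le k_*$ are at most $8$ and the others are at most $2^{-(k-k_*)}$, so the sum is at most $C\Lambda$. ∎

We now turn these measures into distributions satisfying (MC).

**Lemma 5.3.** *Let $B=\lfloor1/\rho\rfloor$, let $m\le d/B$ be a positive integer, and let $t>0$. There are distributions $\mathcal D_\sigma$ on $\mathbb R^d$, indexed by $\sigma\in\{\pm1\}^{mG}$, that satisfy (MC) and have two properties.*

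1. *If $\sigma$ and $\sigma'$ differ in at least $mG/8$ places, their means are at least $c\Lambda^{-1/p}\sqrt B\,(tm)^{1/q}$ apart.*
2. *For any $\sigma,\sigma'$, the Kullback–Leibler divergence between the laws of the observed data is at most $Cntm\Lambda G^{\max(\kappa_0,0)}$.*

*Proof.* Take $m$ disjoint blocks of $B$ coordinates, and set the remaining coordinates to zero. Write $\sigma=(\sigma^1,\dots,\sigma^m)$. Independently for each $i$, let block $i$ of $X$ be $u$ times the sum of the points of a Poisson process with intensity $t\nu_{\sigma^i}$, where $u>0$.

For a unit vector $v$ with blocks $v^i$, Lemmas A.2 and 5.1 give

$$\mathbb E|\langle v,X-\mu\rangle|^p\le Cu^pt\Lambda\sum_i\|v^i\|^p\le Cu^pt\Lambda m^{1-p/2}.$$

Choose $u$ to make the right side equal to one. The entries of the mean in block $i$ are $ut\sigma^i_{g(j)}$. The distance in the first claim is thus at least $2ut\sqrt{mB/8}$, and substituting $u$ gives the stated value.

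For the second claim, condition on the revealed set $S$ in one block of one sample. The revealed entries are a function of independent Poisson counts with means $t\nu^S_{\sigma^i}(y)$, for $y\ne0$. Since $\mathrm{KL}(\mathrm{Poi}(\lambda)\,\|\,\mathrm{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$, the conditional divergence is at most $t\chi_S$. Moreover, $B\rho\le1$ gives $\mathbb EC^{|S|}\le(1+C\rho)^B\le e^C$. Apply Lemma 5.2 and sum over blocks and samples. ∎

We use two standard testing bounds [Tsy09, Chapter 2].

- **Fano's bound.** For $N\ge32$, there are at least $2^{N/8}$ points of $\{\pm1\}^N$ at pairwise Hamming distance at least $N/8$. If the corresponding laws have pairwise divergences at most $N/50$, every test among them errs with probability at least $1/2$ under one of them.
- **The two-point bound.** Every test between two laws errs with probability at least $e^{-\mathrm{KL}}/4$ under one of them. This exceeds $\delta$ if $\mathrm{KL}\le\frac14\log1/\delta$ and $\delta\le1/8$.

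In both cases, $r_\delta$ is at least half the smallest distance between the means.

*Proof of Theorem 1.3.* It suffices to prove each term separately. Note that $B\ge1/(2\rho)$.

For the confidence term, apply Lemma 5.3 with $G=m=1$, so that $\Lambda=1$, and with $t=c\log(1/\delta)/n$. The two-point bound gives $r_\delta\ge c\rho^{-1/2}(\log(1/\delta)/n)^{1/q}$.

For the middle term, take $m=\lfloor d/B\rfloor\ge d\rho/2$. Take $G=B$ if $\kappa_0<1$, and $G=1$ otherwise. In both cases,

$$mG\ge mG^{1-\max(\kappa_0,0)}\ge c\,d\rho^\kappa.$$

If $mG<32$, the middle term is at most a constant times the confidence term. Otherwise, choose $t=cG^{1-\max(\kappa_0,0)}/(n\Lambda)$, so that all divergences are at most $mG/50$. Fano's bound gives

$$r_\delta\ge\frac{c\sqrt B}{\Lambda^{1/p}}\Big(\frac{d\rho^\kappa}{n\Lambda}\Big)^{1/q}\ge\frac c{\Lambda\sqrt\rho}\Big(\frac{d\rho^\kappa}n\Big)^{1/q}.$$

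For the first term, use the laws $\mathcal N(u\sigma,I)$ with $\sigma\in\{\pm1\}^d$ and $u^2=1/(100n\rho)$. They satisfy (MC), and the divergences of the observed data are at most $2n\rho du^2=d/50$. For $d\ge32$, Fano's bound gives $r_\delta\ge c\sqrt{d/(n\rho)}$. For $d<32$, this term is at most a constant times the confidence term. ∎

If pairs of entries are never seen, the thresholds play no role in the lower bound.

**Theorem 5.4.** *Suppose instead that each of the $n$ samples reveals one coordinate, chosen independently of the data. For every $\alpha\in(0,1)$ and $\delta\le1/8$, every estimator has $r_\delta\ge c\sqrt d\,(d/n)^{1/q}$.*

*Proof.* Use the construction with $B=G=d$, but set $k_*=0$ and $\gamma=a/2$, and omit the decoys. Lemma 5.1 then holds with $\Lambda=1$. When $|S|=1$, only the telescoping terms occur in the proof of Lemma 5.2, so $\chi_S\le C$. The proof of Lemma 5.3 with $m=1$ now gives separation $c\sqrt d\,t^{1/q}$ and divergence at most $Cnt$. Take $t=cd/n$. Apply Fano's bound if $d\ge32$, and the two-point bound to $\sigma=\pm(1,\dots,1)$ otherwise. ∎

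Some gaps remain for $\alpha\le\alpha_1$. At $\delta=1/8$, our bounds differ by powers of $\log d$. We have also not determined the rate when $1\ll\log1/\delta\ll d$, or at constant confidence when $d\ll n\ll d\rho^{-q/2}$.

## A Auxiliary Results

The first lemma is a weighted form of the Gaussian projection argument in [CTBJ22].

**Lemma A.1.** *Suppose $\|\langle v,X\rangle\|_{L_p}\le a$ for all unit vectors $v$. If $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$, then $\|(\sum_j\lambda_jX_j^2)^{1/2}\|_{L_p}\le2a$.*

*Proof.* For a standard Gaussian vector $g$, we have $(\sum_j\lambda_jX_j^2)^{1/2}=\sqrt{\pi/2}\,\mathbb E_g|\sum_j\sqrt{\lambda_j}g_jX_j|$. By Minkowski's inequality, the $L_p$ norm is at most $\sqrt{\pi/2}\,a\,\mathbb E(\sum_j\lambda_jg_j^2)^{1/2}\le2a$. ∎

**Lemma A.2.** *Let $Y$ be the sum of the points of a Poisson process on $\mathbb R$ whose intensity $\nu$ is finite and finitely supported. Then $\mathbb E|Y-\mathbb EY|^p\le2\int|y|^p\,d\nu$.*

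*Proof.* The variable $Y-\mathbb EY$ is a sum of $N$ independent copies of the analogous centered variable $Y_N$ with intensity $\nu/N$. The von Bahr–Esseen inequality [vBE65] gives $\mathbb E|Y-\mathbb EY|^p\le2N\,\mathbb E|Y_N|^p$. As $N\to\infty$, the event of no point contributes $O(N^{1-p})$ to $N\mathbb E|Y_N|^p$. The event of two or more points contributes $O(1/N)$. The contribution of exactly one point tends to $\int|y|^pd\nu$. ∎

**Lemma A.3.** *Let $\phi$ be a permutation-invariant polynomial of degree at most $T$ on $\{\pm1\}^G$. There is a permutation-invariant $f$ with $\hat f(A)=\hat\phi(A)$ for all $|A|\le T$, and with $\|f\|_\infty\le3^T\|\phi\|_2$.*

*Proof.* Bonami's inequality states that $\|\varphi\|_4\le3^{T/2}\|\varphi\|_2$ whenever $\varphi$ has degree at most $T$ [OD14, Chapter 9]. With Hölder's inequality, it gives $\|\varphi\|_2\le3^T\|\varphi\|_1$. On such polynomials, the functional $\varphi\mapsto\mathbb E[\phi\varphi]$ therefore has norm at most $3^T\|\phi\|_2$ with respect to $L_1$. Extend it to all of $L_1$ by the Hahn–Banach theorem, and average the representing function over permutations. ∎

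## B Imputation Step

*Proof of Lemma 4.1.* Given $X$, the variable $\langle v,Y-X\rangle=\sum_jv_j(\xi_j/\rho-1)(X_j-m_j)$ is centered. Its variance is at most $\rho^{-1}\sum_jv_j^2(X_j-m_j)^2$. For a unit vector $v$, Jensen's inequality and Lemma A.1 give $\|\langle v,Y-X\rangle\|_{L_p}\le(2+4)/\sqrt\rho$. Hence $\|\langle v,Y-\mu\rangle\|_{L_p}\le7/\sqrt\rho$. ∎

## C Halving Step

In this appendix $\kappa_0>0$ and $\|\mu\|\le1$, so $\|\langle v,X\rangle\|_{L_p}\le2$ for all unit vectors $v$.

We begin with the relations among the parameters. Since $H^p=x^{q/2}N/(d\rho^\kappa)$,

$$DH^px^{p/2-4}=N\,\frac{D(d\rho/D)^{\kappa_0}}{d\rho^\kappa}\le N.$$

The inequality holds because the numerator is monotone in $D$, and equals $d\rho$ and $d\rho^{\kappa_0}$ at the endpoints $D=d\rho$ and $D=d$. We also have $\zeta=H^{2-p}x/\rho$ and $x^{2-p/2}=d\rho/D$. Together with $x\le1$ and $d\rho\ge1$, these give

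$$\begin{gathered}d\ell^{2-p}=D\zeta,\qquad\Gamma\ell^{-p}=\frac{D^2\zeta}{d\rho}\le d^2\zeta,\qquad\Gamma=\zeta\cdot DH^px^{-2}\le N\zeta,\\ \Gamma\ell^{-p}=\Delta^2\cdot DH^px^{p/2-2}\le N\Delta^2,\qquad\Gamma^2\ell^{-p}=D\zeta^2\cdot DH^px^{p/2-4}\le ND\zeta^2.\end{gathered}\tag{7}$$

Let $W=\mathbb E[w\mid X]$. Because $w$ is a product over coordinates,

$$\mathbb E[w\,\varphi(\xi,X)\mid X]=W\,\mathbb E'\varphi(\xi,X),$$

where under $\mathbb E'$ the vector $X$ is fixed and the $\xi_j$ are independent Bernoulli$(\pi_j)$. Put $\psi=\mathbb E'Z$, so that $\psi_j=\pi_jX_j/\rho$. Since $e^{-u_j}\le\pi_j/\rho\le1$ and $\lambda_j\ge1/(2d)$,

$$|X_j-\psi_j|\le|X_j|\sqrt{u_j},\qquad\|\psi\|^2\le\sum_j\frac{\pi_jX_j^2}\rho\le2d\ell^2\,\mathbb E's.\tag{8}$$

Finally, $\mathbb E[s\mid X]=\ell^{-2}\sum_j\lambda_jX_j^2$. Concavity, the bound $\min(1,y)\le y^{p/2}$, and Lemma A.1 give, for integers $k\ge1$,

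$$\mathbb E\min(1,s)\le16\ell^{-p},\qquad\mathbb E[ws^k]\le k^k\,\mathbb E\min(1,s)\le16k^k\ell^{-p}.\tag{9}$$

*Proof of Lemma 4.2.* We have $\mathbb E'[Z_jZ_l]=\psi_j\psi_l$ for $j\ne l$, and $\mathbb E'[\pi_jZ_j^2]=\psi_j^2$. Thus $M=\mathbb E[WP\psi\psi^\top P]\succeq0$. By (7)–(9),

$$\operatorname{tr}M\le2d\ell^2\,\mathbb E[ws]\le Cd\ell^{2-p}=CD\zeta.$$

For a unit vector $v\in U$, write

$$\langle v,\mu-\mathbb E[wZ]\rangle=\mathbb E[(1-W)\langle v,X\rangle]+\mathbb E[W\langle v,X-\psi\rangle].$$

By (9), $\mathbb E(1-W)^q\le\mathbb E(1-w)\le C\ell^{-p}$. Hölder's inequality bounds the first term in absolute value by $C\ell^{1-p}\le CH^{1-p}\le C\Delta$.

For the second term, let $R^2=\sum_j|v_j|\sqrt{\lambda_j}X_j^2$. Its weights sum to at most one, so $\mathbb ER^p\le C$ by Lemma A.1. By (8), $|\langle v,X-\psi\rangle|\le R^2/(\sqrt\rho\,\ell)$. The event $\{R\le H\}$ therefore contributes at most $CH^{2-p}/(\sqrt\rho\,\ell)=C\Delta$.

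The event $\{R>H\}$ has probability at most $CH^{-p}$. On it, we apply Hölder's inequality to $W\langle v,X\rangle$ and Cauchy–Schwarz to $W\langle v,\psi\rangle$. As $W^2\le W\le1$, its contribution is at most

$$CH^{1-p}+CH^{-p/2}\sqrt{v^\top Mv}.$$

Since $H^{-p/2}=\Delta/\sqrt\zeta$, the lemma follows. ∎

*Proof of Lemma 4.3.* Let $V=\sum_jP_{jj}Z_j^2$. Since $P_{jj}\le2D\lambda_j$, we have $V\le2\Gamma s$. Under $\mathbb E'$, the vectors $Z_jPe_j$ are independent, with squared lengths $P_{jj}Z_j^2$. Symmetrization and the Khintchine–Kahane inequality give

$$\mathbb E'\|P(Z-\psi)\|^{2k}\le(Ck)^k\,\mathbb E'V^k.$$

Also $d\ell^2\le\Gamma$, so (8) gives $\|\psi\|^{2k}\le(2\Gamma)^k\mathbb E's^k$. Multiplying by $W$, taking expectations and using (9), we obtain

$$\mathbb E\big[w(\|PZ\|^2+V)^k\big]\le(Ck\Gamma)^k\,\mathbb E[ws^k]\le(C_0k^2\Gamma)^k\ell^{-p},$$

with absolute constants. Both claims follow, because $w\le1$ and $\|A\|_*\le w(\|PZ\|^2+V)$. ∎

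*Proof of Lemma 4.4.* All matrices here act on $U$. Lemma 4.3 with $k=L$, together with (7) and $2^L\ge4d^2$, bounds the effect of truncation:

$$\|\mathbb E\tilde A-M\|_*\le\frac{\mathbb E\|A\|_*^L}{(2C_0L^2\Gamma)^{L-1}}\le2C_0L^2\,2^{-L}\,\Gamma\ell^{-p}\le CL^2\zeta.\tag{10}$$

By (7), $\eta\|\tilde A_i\|_{\rm op}\le1/2$. Put $\Xi_i=-\eta\tilde A_i-\eta^2\tilde A_i^2$. The scalar inequality $e^{-y-y^2}\le1-y$ for $|y|\le1/2$ gives $\mathbb Ee^{\Xi_i}\preceq I-\eta\mathbb E\tilde A$. The logarithm is operator monotone, so $\log\mathbb Ee^{\Xi_i}\preceq-\eta\mathbb E\tilde A$.

For a fixed symmetric $\Xi_0$ and independent symmetric $\Xi_i$, Lieb's theorem implies [Tro12, Section 3]

$$\mathbb E\operatorname{tr}\exp\Big(\Xi_0+\sum_i\Xi_i\Big)\le\operatorname{tr}\exp\Big(\Xi_0+\sum_i\log\mathbb Ee^{\Xi_i}\Big).$$

Taking $\Xi_0=N\eta\mathbb E\tilde A$ gives $\mathbb E\operatorname{tr}\exp(N\eta(\mathbb E\tilde A-\hat M))\le D$. By Markov's inequality, the largest eigenvalue of $\mathbb E\tilde A-\hat M$ is at most $\log(48LD)/(N\eta)$ with probability at least $1-1/(48L)$. On this event, (10) yields

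$$0\preceq M\preceq\hat M+CL^3\zeta I.\tag{11}$$

Next, Lemma 4.3 and (7) give $\mathbb E\|A\|_*^2\le CND\zeta^2$. With (10) and Lemma 4.2, this implies

$$\mathbb E|\operatorname{tr}\hat M|\le|\operatorname{tr}\mathbb E\tilde A|+\sqrt{\mathbb E\|A\|_*^2/N}+\eta\,\mathbb E\|A\|_*^2\le CL^2D\zeta.$$

Hence $\operatorname{tr}\hat M\le CL^3D\zeta$ with probability at least $1-1/(48L)$.

On both events, the right side of (11) is positive semidefinite and has trace at most $CL^3D\zeta$. Its eigenvalues after the first $\lfloor D/2\rfloor$ are therefore at most $CL^3\zeta$. It follows that $v^\top Mv\le CL^3\zeta$ for every unit vector $v\in U\cap U'^\perp$. By Lemma 4.2, the projection of $\mu-\mathbb E[wZ]$ onto this subspace has length at most $CL^{3/2}\Delta$.

Finally, Lemma 4.3 and (7) give

$$\mathbb E\Big\|P\Big(\frac1N\sum_iw_iZ_i-\mathbb E[wZ]\Big)\Big\|^2\le\frac{C_0\Gamma\ell^{-p}}N\le C_0\Delta^2.$$

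This sampling error is thus at most $C\sqrt L\,\Delta$ with probability at least $1-1/(48L)$. A union bound over the three events completes the proof. ∎

## D Proof of Theorem 1.2

*Part (a).* Fix a coordinate $j$. By (MC), $\mathbb P\{|X_j-\mu_j|>4\}\le1/4$. For each of the first $\lfloor n/2\rfloor$ samples, let $\varepsilon_i=0$ if entry $j$ is hidden. If it is revealed, let $\varepsilon_i=1$ when it is within $4$ of $\mu_j$, and $\varepsilon_i=-1$ otherwise. Then

$$\mathbb P\{|m_j-\mu_j|>4\}\le\mathbb P\Big\{\sum_i\varepsilon_i\le0\Big\}\le\big(\mathbb E3^{-\varepsilon_1/2}\big)^{\lfloor n/2\rfloor}\le\Big(1-\rho+\tfrac{\sqrt3}2\rho\Big)^{\lfloor n/2\rfloor}.$$

If $n\rho\ge C\log(d/\delta)$, a union bound gives $\|m-\mu\|_\infty\le4$ with probability at least $1-\delta/2$. The same assumption ensures the condition on $\delta$ in Fact 3.1. Conditionally on $m$, Lemma 4.1 and Fact 3.1 prove the claim.

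*Part (b).* The assumption $n\ge Cd\rho^{-q/2}$ implies $n\rho\ge Cd$, so part (a) applies at constant confidence. If $\kappa=0$, this already proves the claim.

Otherwise, run Algorithm 3. For $C$ large enough, its first step has error at most $1$ with probability at least $31/32$. Condition on this event, so that $\|\mu\|\le1$ in the new coordinates.

The loop has at most $\log_2(1/\rho)+1\le L$ rounds, each using $N\ge cn/L$ fresh samples. By Lemma 4.4, all rounds succeed with probability at least $15/16$. Their errors lie in orthogonal subspaces, so together they have length at most

$$CL^2\Delta\le\frac{CL^3}{\sqrt\rho}\Big(\frac{d\rho^\kappa}n\Big)^{1/q}.$$

The final subspace has dimension less than $d\rho$, where $1\le d\rho\le n$, and projection preserves (MC). By Lemma 4.1 and Fact 3.1, the error on this subspace is at most $C\rho^{-1/2}(d\rho/n)^{1/q}$ with probability at least $31/32$. This is within the claimed bound because $\kappa\le1$. The three failure probabilities sum to $1/8$. ∎
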